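# Robust Block Disentanglement in CRL: Sharp Error Bounds and the Role of Intervention Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning (CRL) seeks the latent causal variables behind high-dimensional data. A recent theorem shows that the intervened block of variables is identified by any invertible encoder whose score differences vanish *exactly* outside a block of the right size. Trained models do not meet this requirement, and an approximate version was left open. This paper makes two contributions. First, it bounds the block recovery error under approximate sparsity, off-target effects, imperfect reconstruction and an overcomplete bottleneck. The bound is optimal **model by model**: up to constants and the size of the evaluation window, it is attained in every analytic model that satisfies the earlier hypotheses and has a nuisance variable. Second, it determines the exact error exponent for two generic intervention designs. For a block of size $m$, $2m$ multi-node environments give an error linear in the loss, and fewer do not suffice in general. With single-node interventions, the exponent deteriorates with the depth of the causal graph.

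## 1 Introduction

Interventions change some mechanisms of a system and leave the others intact. CRL uses these changes to recover latent variables without labels. When the interventions cannot separate individual variables, a natural target is the block of variables that they affect.

Acartürk et al. (2026, Theorem 1) identify this block under two conditions: the block is ancestrally closed, and the score differences span it almost everywhere. They list three extensions as open, concerning approximate intervention effects, overcomplete representations, and temporally dependent data.

**From exact to approximate recovery.** A routine perturbation argument divides the loss by the smallest singular value of the score difference matrix. This fails under an almost-everywhere rank condition. For instance, changing the variance of a Gaussian variable produces a score difference that vanishes at a point. Near such points, an encoder can mix nuisance variables into the block at little cost. We quantify this effect in two steps.

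- **Robustness.** We introduce a geometric quantity, the *blind radius*, and show that it determines the worst-case recovery error (Theorems 1 and 2). The upper bound needs no rank condition, no ancestral closure, and no knowledge of the latent dimension. The exact theorem is recovered at zero loss (Corollary 1).
- **Intervention design.** We compute the resulting exponent for generic multi-node and single-node interventions (Theorem 3). Designs that are equally good for exact identifiability can have different exponents.

This settles the first extension at the population level. For the second, we show that the existing penalty has spurious zeros and give a modification that provably works. We do not derive sampling rates for dependent data.

## 2 Preliminaries

**Latent causal model.** The latent vector $Z=(U,V)\in\mathbb R^m\times\mathbb R^{n-m}$ consists of the active block $U$, with $1\le m\le n$, and the nuisance $V$. We observe $X=f(Z)$, where $f$ is a smooth diffeomorphism onto its image $\mathcal X\subseteq\mathbb R^d$. The observational density $p$ factorizes over a DAG $\mathcal G$, and $U$ has a locally bounded marginal density. We write $\mathrm{Pa}^+(S)$ for a set of nodes $S$ together with its parents.

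**Interventions.** Environment $k\in[K]$ changes the mechanisms of an unknown set $\mathcal I_k$ and has density $p^{(k)}$. All joint densities are positive and $C^1$. Let $r_k=\log(p^{(k)}/p)$, and define the score difference matrix
$$D(z)=[\nabla r_1(z),\dots,\nabla r_K(z)]\in\mathbb R^{n\times K}.$$
Its first $m$ rows form $D_U$. Its observed counterpart is $D_X=(J_f^\dagger)^\top D$ (Varıcı et al., 2025).

We call the block *closed* if every $r_k$ depends only on $u$, so that $D=(D_U(u);0)$. This holds when $U$ is indexed by $\mathcal I=\bigcup_k\mathcal I_k$ and $\mathcal I$ is ancestrally closed, meaning $\mathrm{Pa}^+(\mathcal I)=\mathcal I$. *Collective rank diversity* is the condition that $\operatorname{rank}D=m$ almost everywhere.

**Encoders and decoders.** Codes $(a,b)\in\mathbb R^m\times\mathbb R^\ell$ have an active part and a nuisance part, where $\ell$ is arbitrary. For an encoder $h$ and a decoder $g$ with values in $\mathcal X$, put
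$$\tau=h\circ f=(A,\tau_b),\qquad G=f^{-1}\circ g=(G_u,G_v).$$
Balls are closed, and $B_t=B(0,t)$. Fix an integer $s\ge1$ and a nondecreasing function $\Lambda$ with $\Lambda(t)\ge t+2$. The class $\mathcal H$ consists of the pairs for which $\tau$ and $G$ are $C^s$, with all partial derivatives of order $0,\dots,s$ bounded by $\Lambda(t)$ on $B_t$ for every $t$. Every $C^s$ pair belongs to such a class.

**Approximate block disentanglement.** Fix $q\in[1,\infty]$, and let $\|\cdot\|_q$ denote the $L^q$ norm of a random quantity, with $Z\sim p$. For $R\geq1$, we evaluate on the window $Q_R=B_R\times B_R\subset\mathbb R^m\times\mathbb R^{n-m}$.

**Definition 1 (Block error).** With infima over measurable maps, let
$$\operatorname{err}_R(h)=\inf_\phi\big\|(U-\phi(A(Z)))\mathbf 1_{Z\in Q_R}\big\|_q+\inf_\psi\big\|(A(Z)-\psi(U))\mathbf 1_{Z\in Q_R}\big\|_q .$$

The first term is small when the active code determines $U$. The second is small when the active code carries nothing else.

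## 3 Robustness: A Sharp Bound on the Block Error

The learner uses a Borel estimate $\widetilde D_X$ of $D_X$, which in latent coordinates is $\widetilde D=J_f^\top(\widetilde D_X\circ f)$. We evaluate block sparsity at the *probe code*
$$\Xi=\big(A(Z),\ (1-T)\tau_b(Z)+TW\big),$$
where $T$ is uniform on $[0,1]$, $W$ is uniform on the unit ball of $\mathbb R^\ell$, and $Z,T,W$ are independent. The loss is
$$\mathcal L(h,g)=\|g(h(X))-X\|_q+\big\|\partial_b g(\Xi)^\top\widetilde D_X(g(\Xi))\big\|_q .\tag{1}$$
It requires neither labels nor the value of $n$.

For the analysis, fix any continuous reference field $D^\circ:\mathbb R^n\to\mathbb R^{m\times K}$, put $\bar D=(D^\circ;0)$, and define
$$\eta=\big\|(\widetilde D-\bar D)(G(\Xi))\big\|_q,\qquad \sigma(u)=\inf_v\min_{|y|=1}|y^\top D^\circ(u,v)| .$$
The default choice is $D^\circ=D_U$. With exact scores, $\eta$ is then the size of the off-block rows of $D$. In general, it also includes the score estimation error.

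**Definition 2 (Blind radius).** Fix $\theta\in(0,1/2]$. A ball $B(u,\rho)\subset\mathbb R^m$ is *$\lambda$-blind* if it contains no ball of radius $\theta\rho$ throughout which $\sigma\ge\lambda$. Let $\rho_\lambda(u)$ be the supremum of the $\rho\in(0,1]$ for which $B(u,\rho)$ is $\lambda$-blind, or $0$ if there is none. Set
$$N_R(\lambda)=\|\rho_\lambda^s\|_{L^q(B_R)},\qquad \omega_R(\varepsilon)=\inf_{0<\lambda\le1}\Big\{\frac\varepsilon\lambda+N_R(\lambda)\Big\}.$$

The first term in $\omega_R$ accounts for the error where the interventions have strength at least $\lambda$. The second is the largest error that a $C^s$ encoder can hide elsewhere.

**Theorem 1 (Robust block identifiability; proof in Appendix B.1).** For each $R\geq1$ there are $R'$ and $C$ such that every $(h,g)\in\mathcal H$ satisfies
$$\operatorname{err}_R(h)\le C\,\omega_{R'}\big(\mathcal L(h,g)+\eta\big).$$
The radius $R'$ depends only on $R$, $\Lambda$ and the dimensions. The constant $C$ depends in addition only on $s,q,\theta,f,p$.

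We next show that this bound cannot be improved. For a closed block, take $D^\circ=D_U$ and $\widetilde D=D$, so that $\eta=0$. The worst-case error is
$$\operatorname{Err}_R(\varepsilon)=\sup\{\operatorname{err}_R(h):(h,g)\in\mathcal H,\ \mathcal L(h,g)\le\varepsilon\}.$$

**Definition 3 (Finite type).** A closed block has *finite type* if $D_U$ is $C^\infty$ and $\det(D_UD_U^\top)$ vanishes to infinite order at no point.

Every real-analytic $D_U$ with collective rank diversity has finite type.

**Theorem 2 (Optimality in each model; proof in Appendix B.2).** Suppose the block has finite type, $n>m$, and $\ell\ge n-m$. For each $R\ge1$ and all sufficiently small $\theta$, there are $c,C>0$ such that
$$c\,\omega_R(\varepsilon)\le\operatorname{Err}_{R+1}(\varepsilon)\le C\,\omega_{(R+1)'}(\varepsilon)\qquad(0<\varepsilon\le1).$$
The pairs giving the lower bound reconstruct perfectly. Each also has zero loss for some $\widetilde D$ that differs from $D$ only in its nuisance rows and has $\eta\le\varepsilon$. Moreover, $\omega_R(\varepsilon)\le C\varepsilon^\alpha$ for some $\alpha>0$.

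Thus the dependence of Theorem 1 on both $\mathcal L$ and $\eta$ is sharp. The same arguments locate the threshold for identifiability.

**Corollary 1 (Exact recovery; proof in Appendix B.3).** Let the block be closed and $\widetilde D=D$.

1. Suppose $\operatorname{rank}D_U=m$ on a dense set. For any $\ell$, zero loss implies $A(Z)=\psi(U)$ for a diffeomorphism $\psi$ of $\mathbb R^m$. Also, $\operatorname{Err}_R(\varepsilon)\to0$ as $\varepsilon\to0$. If the active code has fewer than $m$ coordinates, the loss is bounded away from zero on $\mathcal H$.
2. Suppose $D_U$ is smooth and has rank less than $m$ on a nonempty open set, $n>m$, and $\ell\ge n-m$. Then $\operatorname{Err}_R(0)>0$ for large $R$.

When $\ell\ge n-m$, the true encoder padded with zeros has zero loss. So in case 1, $m$ need not be known either: it is the smallest active size at which the loss can vanish.

**Why probes are needed.** Acartürk et al. (2026) evaluate the sparsity penalty at the data codes $h(X)$. For $q=1$, their penalty is equivalent to the square of the second term of (1), with $h(X)$ in place of $\Xi$.

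**Proposition 1 (Data codes versus probes; proof in Appendix B.3).**

1. For pairs in which $\tau$ is a diffeomorphism of $\mathbb R^n$ with inverse $G$, Theorems 1 and 2 hold with $h(X)$ in place of $\Xi$.
2. For every closed block with $m=2$, there is an analytic pair $(\tau,G)$ with $n+2$ code coordinates, perfect reconstruction and zero penalty at all data codes, whose active code does not determine $U$.

**Comparison to existing block disentanglement results.** The proof of Acartürk et al. (2026, Theorem 1) takes $\tau$ to be a diffeomorphism of $\mathbb R^n$. Their hypotheses then give $\mathcal L=0$, so their theorem is a special case of Corollary 1. Earlier rank-based guarantees (Li et al., 2023; Liang et al., 2023) are also exact statements. The closest approximate result, by Li et al. (2026), concerns a different observation model. It obtains a linear bound by *assuming* an inverse-Lipschitz inequality. Theorem 2 derives the true modulus of continuity, which can be far from linear. We know of no earlier matching bounds under an almost-everywhere rank condition.

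## 4 Intervention Design: Exact Exponents

Assume that $U$ is indexed by the ancestrally closed set $\mathcal I=[m]$. Then $D_U(u)$ lies in
$$\mathbb L=\{M\in\mathbb R^{m\times K}:M_{ik}=0\text{ whenever }i\notin\mathrm{Pa}^+(\mathcal I_k)\}.$$

**Definition 4 (Generic mechanisms).** Consider a family of models indexed by $\vartheta$ in an open subset of a Euclidean space, with $D_U$ smooth in $(u,\vartheta)$. The family is *rich* if $\vartheta\mapsto D_U(u)\in\mathbb L$ is a submersion for every $u$. A property is *generic* if it holds for almost every $\vartheta$ in every rich family.

Finitely many bounded exponential tilts of the mechanisms already give a rich family (Appendix B.4).

**Theorem 3 (Stability exponents; proof in Appendix B.4).** Let $n>m$ and $\ell\ge n-m$. In the following two designs, generically, $\operatorname{Err}_R(\varepsilon)\asymp\varepsilon^\alpha$ as $\varepsilon\to0$, for every sufficiently large $R$.

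1. **Broad design:** $K\ge m$, and $\mathrm{Pa}^+(\mathcal I_k)=\mathcal I$ for all $k$. If $D_U$ has rank $m$ everywhere, then $\alpha=1$. This is the case whenever $K\ge2m$. Otherwise,
$$\alpha=\frac{s+(K-m+1)/q}{s+1+(K-m+1)/q}.$$
For each $m\le K<2m$, the second case occurs on a nonempty open set of parameters in a rich Gaussian family.

2. **Atomic design:** $K=m$, and $\mathcal I_k=\{k\}$. Let $j$ be the maximum, over points $u$ and directed paths $P$ in the block, of $\#\{i\in P:\partial_ir_i(u)=0\}$. Then
$$\alpha=\frac{s+j/q}{s+j+j/q}.$$
Consider any linear Gaussian model in which each intervention is linear Gaussian and changes the noise variance. For all small tilts of it, $j$ equals the number of nodes on a longest directed path in the block.

For $C^1$ encoders and root-mean-square error ($s=1$, $q=2$), the exponents are as follows.

| Design | $\alpha$ |
|---|---|
| Broad, $K\ge2m$ | $1$ |
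| Broad, $m\le K<2m$, rank drops somewhere | $(K-m+3)/(K-m+5)$ |
| Atomic | $(j+2)/(3j+2)$ |

With the same budget $K=m$, generic broad interventions give an exponent of at least $3/5$ on every graph. Atomic interventions give $1/2$ at $j=2$, and approach $1/3$ on long chains. Both designs satisfy collective rank diversity, so exact identifiability does not distinguish them.

## 5 Concluding Remarks

Block disentanglement survives approximate sparsity, off-target effects and overcomplete codes, and the blind radius measures the resulting loss of accuracy. Stability improves with smoother encoders, additional environments, and interventions that affect many variables at once. A natural next step is to combine these bounds with score estimation rates for dependent trajectories.

## Appendix A: Related Work and Limitations

**Block disentanglement.** Invariant blocks are identified by von Kügelgen et al. (2021), Kong et al. (2022) and Yao et al. (2025). Changing blocks are identified through rank conditions by Li et al. (2023), Liang et al. (2023) and Acartürk et al. (2026). We use the model and score penalty of the last paper, which builds on Varıcı et al. (2025).

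**Approximate identifiability.** Buchholz and Schölkopf (2024) and Nelson et al. (2026) obtain approximate guarantees from near-isometry or bi-Lipschitz conditions. Lyu and Fu (2022) and Jiang (2026) give finite-sample bounds for nonlinear ICA under quantitative variability conditions. Lee et al. (2026) treat linear mixing. Our focus is the loss of rank on null sets.

**Origins of the techniques.** The blind radius is modeled on the critical radius in the Fefferman–Phong uncertainty principle (Fefferman, 1983; Shen, 1995; see Davey and Isralowitz, 2022, for matrix weights). Flows are a known source of spurious ICA solutions (Buchholz et al., 2022). Penalties at interpolated codes appear in Berthelot et al. (2019). The threshold $2m$ is the dimension count in Whitney's immersion theorem.

**Limitations.**

- The bounds hold on bounded windows, and we do not track how the constants depend on dimension.
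- The decoder must take values in $\mathcal X$, and smoothness is measured in latent coordinates.
- Theorem 1 applies however $\widetilde D_X$ was obtained, including from dependent frames. However, it uses the population loss and does not bound $\eta$ in terms of sample size.
- The lower bounds concern the loss (1). They are not minimax bounds over all estimators.

## Appendix B: Proofs

Constants $c,C>0$ may change between lines. Since $\sigma$ is upper semicontinuous, $\rho_\lambda$ is lower semicontinuous and hence measurable. We use four standard facts.

- **(F1)** Let $\mathcal MF(z)=\sup_{\rho>0}\big(|B(z,\rho)|^{-1}\int_{B(z,\rho)}|F|^{1/2}\big)^2$. Then $\|\mathcal MF\|_{L^q}\le C\|F\|_{L^q}$, by the Hardy–Littlewood theorem in $L^{2q}$.
- **(F2)** There is $\gamma=\gamma(n,s,\theta)>0$ with the following property. If $P$ is a vector-valued polynomial of degree less than $s$, and $B'\subset B$ are balls with ratio of radii at least $\theta/2$, then $|P|\ge\gamma\max_B|P|$ on at least half of $B'$. This follows from the Remez inequality of Brudnyi and Ganzburg (1973).
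- **(F3)** A continuous odd map $B_t\to\mathbb R^m$, with $B_t\subset\mathbb R^m$, that has no zero on $\partial B_t$ has odd degree at $0$. Also, every continuous map from $\partial B_t$ to a Euclidean space of dimension less than $m$ identifies two antipodal points (Borsuk; see Deimling, 1985).
- **(F4)** If a smooth map of $(u,\vartheta)$ is a submersion, then for almost every $\vartheta$ it is transversal, as a map of $u$, to any given finite list of submanifolds (Guillemin and Pollack, 1974).

### B.1 Proof of Theorem 1

We construct a readout $\phi$, bound its error pointwise, and then invert it approximately.

**Lemma 1 (Readout).** Fix $R$. There is $b_*$ in the unit ball such that $\phi=G_u(\cdot,b_*)$ and $E(z)=\phi(A(z))-u$ have the following property. Some function $\delta\ge0$ satisfies $\|\delta\|_{L^q(Q_R)}\le C(\mathcal L+\eta)$ and
$$\delta(z)\ge\lambda\min\{|E(z)|,t\}\quad\text{whenever }\lambda\le1\text{ and }\sigma\ge\lambda\text{ on }B(u,t).\tag{2}$$
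This holds for an active code of any size.

*Proof.* For $b$ in the unit ball and $t\in[0,1]$, let
$$\xi_t=(A(z),(1-t)\tau_b(z)+tb),\qquad (u_t,v_t)=G(\xi_t),$$
and define
$$\delta(z,b)=|u_0-u|+\int_0^1\sigma(u_t)|\dot u_t|\,dt.$$
For $z\in Q_R$, these paths and their velocities are uniformly bounded. An injective immersion is bi-Lipschitz on compact sets, so $|u_0-u|\le C|g(h(f(z)))-f(z)|$. The chain rule gives $\partial_bg^\top\widetilde D_X=\partial_bG^\top\widetilde D$. Hence, with the fields evaluated at $G(\xi_t)$,
$$\sigma(u_t)|\dot u_t|\le|\dot u_t^\top D^\circ|=|(\dot u_t,\dot v_t)^\top\bar D|\le C|\partial_bG(\xi_t)^\top\widetilde D|+C|\widetilde D-\bar D|.$$
Since $p$ is bounded below on $Q_R$, Jensen's inequality gives $\|\delta\|_{L^q(Q_R\times B_1)}\le C(\mathcal L+\eta)$. By Fubini's theorem, some $b_*$ gives the required bound for $\delta=\delta(\cdot,b_*)$.

To prove (2), put $t'=\min\{|E(z)|,t\}$ and $e_0=|u_0-u|$. If $e_0\ge t'$, the claim is immediate. Otherwise, the path ends at $u_1=u+E(z)$, so it covers length at least $t'-e_0$ inside $B(u,t')$. Therefore $\delta(z)\ge e_0+\lambda(t'-e_0)\ge\lambda t'$. ∎

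The function $E$ has uniformly bounded $C^s$ norm on each bounded set.

**Lemma 2 (Pointwise bound).** For $z\in Q_R$ and $\lambda\in(0,1]$,
$$|E(z)|\le C\rho_\lambda(u)^s+C\lambda^{-1}\mathcal M(\delta\mathbf 1_{Q_{R+1}})(z).$$

*Proof.* Let $e=|E(z)|>0$ and $\rho=(c_0e)^{1/s}$. Choose the constant $c_0$ so small that $\rho\le1$ and that $E$ differs on $B(z,\rho)$ by at most $\gamma e/2$ from its Taylor polynomial of degree $s-1$ at $z$.

If $\rho\le\rho_\lambda(u)$, then $e\le\rho_\lambda(u)^s/c_0$ and we are done. Otherwise, $B(u,\rho)$ contains a ball $B(u',\theta\rho)$ on which $\sigma\ge\lambda$. Let $B'=B((u',v),\theta\rho/2)\subset B(z,\rho)$. By (F2), $|E|\ge\gamma e/2$ on at least half of $B'$. At those points, apply (2) with $t=\theta\rho/2$. Since $\rho\ge\rho^s=c_0e$, we get $\delta\ge c\lambda e$ there. These points fill a fixed proportion of $B(z,\rho)\subset Q_{R+1}$, so $\mathcal M(\delta\mathbf 1_{Q_{R+1}})(z)\ge c\lambda e$. ∎

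**Lemma 3 (Reversal).** Let the active code have size $m$. For each $R$ there are $R'\geq R$ and $C$, independent of the pair and of $b_*$, such that some $\psi$ satisfies
$$\|A(z)-\psi(u)\|_{L^q(Q_R)}\le C\|E\|_{L^q(Q_{R'})}.$$

*Proof.* Using only $\Lambda$, choose $R_1$ and $R_2\ge R$ with $A(Q_R)\subset B_{R_1}$ and $\phi(B_{R_1})\subset B_{R_2}$. Put $R_3=R_2+2$ and $R'=R_3+1$. Choose $v_0\in B_R$ so that $E_0=E(\cdot,v_0)$ satisfies $\|E_0\|_{L^q(B_{R'})}\le C\|E\|_{L^q(Q_{R'})}$. Let $\psi=A(\cdot,v_0)$, so that $\phi(\psi(u))=u+E_0(u)$.

If $|E_0|\ge1$ somewhere in $B_{R_3}$, the Lipschitz bound gives $\|E_0\|_{L^q(B_{R'})}\ge c$. The claim then holds because $A$ is bounded on $Q_R$. So assume $|E_0|<1$ on $B_{R_3}$.

We first show that $\psi(B_{R_3})\supset B_{R_1}$. The map $\psi$ separates any two points of $B_{R_3}$ at distance at least $2$. Hence the homotopy
$$\psi\Big(\frac u{1+t}\Big)-\psi\Big(\frac{-tu}{1+t}\Big),\qquad 0\le t\le1,$$
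has no zero on $\partial B_{R_3}$. It joins $\psi-\psi(0)$ to an odd map, so by (F3) $\psi$ has nonzero degree at $\psi(0)\in B_{R_1}$. On $\partial B_{R_3}$ we have $|\phi\circ\psi|>R_2$, so $\psi(\partial B_{R_3})$ misses $B_{R_1}$. The degree is therefore constant and nonzero on $B_{R_1}$, which proves the inclusion.

For $z\in Q_R$, choose $u'\in B_{R_3}$ with $\psi(u')=A(z)$, and let $t=|u-u'|$. Then $|A(z)-\psi(u)|\le Ct$. Applying $\phi$ gives $u'+E_0(u')=u+E(z)$, so $t\le|E(z)|+|E_0(u')|$.

If $|E(z)|<t/2$, then $t/2<|E_0(u')|<1$. The Lipschitz bound then gives $|E_0|\ge t/4$ on a ball $B(u',ct)\subset B(u,2t)\cap B_{R'}$. In either case,
$$|A(z)-\psi(u)|\le C|E(z)|+C\mathcal M(E_0\mathbf 1_{B_{R'}})(u).$$
Now apply (F1) in $\mathbb R^m$. ∎

To prove Theorem 1, take $R'$ from Lemma 3 and apply Lemma 1 on $Q_{R'+1}$. Lemma 2 and (F1) give
$$\|E\|_{L^q(Q_{R'})}\le C\big(N_{R'}(\lambda)+(\mathcal L+\eta)/\lambda\big).$$
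Since $p$ is bounded on $Q_R$, this controls the first term of $\operatorname{err}_R$. Lemma 3 controls the second. Take the infimum over $\lambda$. ∎

### B.2 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, we build a vector field that is large on blind balls but nearly annihilates $D_U$. Write $H=D_UD_U^\top$, and let $\operatorname{adj}H$ be its adjugate. In the operator norm,
$$\det H=\sigma^2\|\operatorname{adj}H\|.\tag{3}$$
Since $H\operatorname{adj}H=(\det H)I$, the matrix $\operatorname{adj}H$ also vanishes to finite order everywhere.

**Lemma 4 (Scaled derivative bounds).** Let $F$ be smooth and vanish to finite order at every point of $B_R$. There are $N$ and $C$ such that, for $u\in B_R$, $0<\rho\le1$ and $|\beta|\le s$,
$$\rho^N+\rho^{|\beta|}\max_{B(u,\rho)}|\partial^\beta F|\le C\max_{B(u,\rho/2)}|F|.$$

*Proof.* By compactness, there is $N\ge s$ with $\sum_{|\beta|\le N}|\partial^\beta F|\ge c$ on $B_R$. The degree-$N$ Taylor polynomial of $y\mapsto F(u+\rho y)$ therefore has coefficient norm at least $c\rho^N$. The remainder is $O(\rho^{N+1})$ in $C^s(B_1)$. Equivalence of norms on polynomials proves the claim for $\rho\le\rho_0$, with $\rho_0$ small. For $\rho\geq\rho_0$, the left side is bounded above and the right side is bounded below. ∎

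**Lemma 5 (A hidden direction).** Let $\theta$ be sufficiently small. For each $\lambda$-blind ball $B=B(u,\rho)$ with $u\in B_R$ and $\rho\le1$, there is a smooth field $w_B$, supported in the interior of $B$, such that
$$\|w_B\|_{C^s}\le C,\qquad |w_B^\top D_U|\le C\lambda\rho^s,\qquad |w_B|\ge c\rho^s\text{ on a ball of radius }c\rho.$$
Moreover, $\rho^N\le C\lambda^2$.

*Proof.* Let $M=\max_B\|\operatorname{adj}H\|>0$, and let $u_1$ maximize $\det H$ on $B(u,\rho/2)$. By Lemma 4, for small $\theta$,
$$\det H\ge\tfrac12\det H(u_1)\ge c\max_B\det H\quad\text{on }B(u_1,\theta\rho).$$
As $B$ is blind, this smaller ball contains a point with $\sigma<\lambda$. Equation (3) then gives
$$\max_B\det H\le C\lambda^2M.\tag{4}$$
Since $M$ is uniformly bounded, Lemma 4 also gives $\rho^N\le C\lambda^2$.

By Lemma 4, there are $u_2\in B(u,\rho/2)$ and a unit vector $y$ with $|\operatorname{adj}H(u_2)y|\ge cM$. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $B_{3/4}$ and is supported in the interior of $B_1$. Define
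$$w_B(x)=\rho^s\chi\Big(\frac{x-u}\rho\Big)\frac{\operatorname{adj}H(x)\,y}M .$$
Lemma 4 gives $|\partial^\beta w_B|\le C\rho^{s-|\beta|}$ for $|\beta|\le s$. This proves the first bound, and also the third on a ball around $u_2$. Finally, by (4),
$$|w_B^\top D_U|^2=w_B^\top Hw_B\le\rho^{2s}\,\frac{\det H\cdot y^\top(\operatorname{adj}H)y}{M^2}\le C\lambda^2\rho^{2s}.\qquad∎$$

The bound $\rho^N\le C\lambda^2$ gives $N_R(\lambda)\le C\lambda^{2s/N}$. This proves the last assertion of the theorem.

**Assembling the field.** Fix $\lambda>0$ with $N_R(\lambda)>0$. Apply the Vitali covering lemma to the blind balls with centers in $B_R$ and radii at most $1$. It yields disjoint blind balls $B^i$, of radii $\rho_i$, such that each $u\in B_R$ with $\rho_\lambda(u)>0$ lies in some $5B^i$ with $\rho_\lambda(u)\le4\rho_i$. We may therefore keep finitely many of them so that
$$F=\sum_i\rho_i^s\mathbf 1_{B^i}\quad\text{satisfies}\quad\|F\|_{L^q}\ge cN_R(\lambda).$$
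Let $w=\kappa\sum_iw_{B^i}$, where $0<\kappa\le\kappa_0$ and $\kappa_0$ is a small constant. Let $\Phi_t$ be the flow of $w$. For $\ell=n-m$, define
$$G(a,b)=(\Phi_{\sin b_1}(a),b),\qquad \tau(u,v)=(\Phi_{-\sin v_1}(u),v).\tag{5}$$
For larger $\ell$, pad $\tau$ with zeros and let $G$ ignore the extra coordinates. The maps (5) are mutually inverse and within $O(\kappa_0)$ of the identity in $C^s$, so the pair lies in $\mathcal H$.

**Its loss.** The only nonzero row of $\partial_bG^\top D$ is $\cos(b_1)\,w^\top D_U$, evaluated at $G_u(a,b)$. At a probe or a data code, this point lies on the flow line of $U$. The flow preserves each $B^i$, so
$$\mathcal L\le C\kappa\lambda\|F(U)\|_q\le C\kappa\lambda\|F\|_{L^q}.\tag{6}$$
If we replace the zero $v_1$-row of $D$ by $-\cos(v_1)\,w(u)^\top D_U(u)$, the loss becomes zero and $\eta$ obeys the bound (6).

**Its error.** Take $\kappa_0$ so small that $w$ is $\frac14$-Lipschitz. For $|t|\le1$, Grönwall's inequality gives $|w(\Phi_t(a))-w(a)|\le|w(a)|/2$. Hence, for every $\phi$,
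$$|\Phi_t(a)-\phi(a)|+|\Phi_{-t}(a)-\phi(a)|\ge|\Phi_t(a)-\Phi_{-t}(a)|\ge|t|\,|w(a)|.$$
Put $t=\sin b_1$, and take $L^q$ norms over $(a,b)\in B_{R+1}\times B_1$. This set is symmetric in $b_1$. The map $G$ sends it into $Q_{R+1}$, and the Jacobian determinant of $G$ is bounded below. Thus
$$\operatorname{err}_{R+1}(h)\ge c\|w\|_{L^q}\ge c\kappa\|F\|_{L^q}.\tag{7}$$

**Conclusion.** Choose the largest $\kappa\le\kappa_0$ for which the right side of (6) is at most $\varepsilon$. Then, for every $\lambda>0$,
$$\operatorname{Err}_{R+1}(\varepsilon)\ge c\min\{N_R(\lambda),\varepsilon/\lambda\}.$$
Write $\omega=\omega_R(\varepsilon)$. If $\omega\ge2\varepsilon$, take $\lambda=2\varepsilon/\omega\le1$. The definition of $\omega$ gives $N_R(\lambda)\ge\omega/2=\varepsilon/\lambda$, as required. If $\omega<2\varepsilon$, take a fixed $\lambda>\max_{B_{R+1}}\sigma$. Then $\rho_\lambda=1$ on $B_R$, and the lower bound is $c\varepsilon\ge c\omega/2$. ∎

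### B.3 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* For part 1, note that $\sigma$ is continuous and positive on a dense open set.

Suppose $\mathcal L=0$. The integrands in (1) are continuous, so $\delta(z,b)=0$ for all $z$ and all $b$ in the unit ball. Take $b_*=0$. By (2), $E=0$ wherever $\sigma(u)>0$, and hence everywhere. So for each $v$, the map $\psi_v=A(\cdot,v)$ has the $C^s$ left inverse $\phi$. Its image is open by the inverse function theorem. The image is also closed, because it equals $\{a:\psi_v(\phi(a))=a\}$. Thus $\psi_v=\phi^{-1}$ is a diffeomorphism that does not depend on $v$.

Next, suppose $|E(z)|\ge e$ at some $z\in Q_R$. Then $|E|\ge e/2$ on $B(z,\rho)$, for a radius $\rho\le1$ that is uniform over $\mathcal H$. By density and compactness, there are $t,\lambda\in(0,1]$ such that every $B(u,\rho)$ with $u\in B_R$ contains a ball $B(u',2t)$ on which $\sigma\ge\lambda$. By (2), $\delta\ge\lambda\min\{e/2,t\}$ on $B((u',v),t)$. Hence $\mathcal L\ge c(e,R)>0$.

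It follows that $\sup_{Q_R}|E|\to0$ uniformly as $\mathcal L\to0$, for every $R$. Lemma 3 then gives $\operatorname{Err}_R(\varepsilon)\to0$. If the active code has fewer than $m$ coordinates, (F3) provides a unit vector $u$ with $A(u,0)=A(-u,0)$. Then $\sup_{Q_1}|E|\ge1$, so $\mathcal L\ge c(1,1)$.

For part 2, $D_U$ has constant rank less than $m$ on a smaller open set. There is therefore a small, nonzero, smooth, compactly supported field $w$ with $w^\top D_U=0$. The pair (5) has zero loss, and the argument for (7) shows that its error is positive. ∎

*Proof of Proposition 1.* For part 1, the data code has density $p(G)|\det J_G|$. This is bounded above and below on bounded sets, uniformly over the invertible pairs in $\mathcal H$.

Lemma 1 uses only the law of $\Xi$ restricted to the event $Z\in Q_R$. This measure has bounded support, and we claim that it has bounded density. Given $T\le1/2$ and $W$, the probe is an affine image of $\tau(Z)$ with determinant at least $2^{-\ell}$. For $T>1/2$, the active part has bounded density, and the nuisance part has conditional density at most $2^\ell/|B_1|$ given $(Z,T)$.

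So this measure is at most a constant times the law of $h(X)$, and Lemma 1 holds with data codes. Estimate (6) was proved for both choices.

For part 2, identify $\mathbb R^2$ with $\mathbb C$, and set
$$\tau(u,v)=\big(e^u,(u,v)\big),\qquad G\big(a,(b,b')\big)=\big(b+ae^{-b}-1,\ b'\big).$$
Then $G\circ\tau$ is the identity. At every data code, $\partial_bG_u=1-ae^{-b}=0$ and $\partial_{b'}G_u=0$, so the penalty vanishes. But $e^U$ does not determine $U$. ∎

### B.4 Proof of Theorem 3

If $\sigma>0$ everywhere, then $N_R(\lambda)=0$ for small $\lambda$, so $\omega_R(\varepsilon)\asymp\varepsilon$. This covers $j=0$ in part 2. In the remaining cases, we show that $N_R(\lambda)\asymp\lambda^\nu$ as $\lambda\to0$, for large $R$ and small $\theta$. This gives $\omega_R(\varepsilon)\asymp\varepsilon^{\nu/(1+\nu)}$, and Theorem 2 applies.

The estimates below also show that every small ball $B(u,\rho)$ contains a point where $\sigma$ is at least a constant times a fixed power of $\rho$. Since $\det H\ge\sigma^{2m}$, this verifies finite type.

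We work in finitely many charts covering $B_R$. Balls of radius above a fixed $\rho_0$ contain a sub-ball of radius $\rho_0$ to which the local estimates apply. After decreasing $\theta$, they are therefore not blind for small $\lambda$.

**Broad design.** Put $K_*=K-m+1$. The matrices of rank $m-t$ form a submanifold of $\mathbb L=\mathbb R^{m\times K}$ of codimension $t(K-m+t)$. By (F4), $D_U$ is generically transversal to all of them. If $K\ge2m$, these codimensions exceed $m$ for $t\ge1$, so the rank never drops.

Near a point of rank $m-t$ with $t\ge1$, let $S(u)\in\mathbb R^{t\times(K-m+t)}$ be the Schur complement of an invertible submatrix of size $m-t$. Row and column elimination give $\sigma\asymp\sigma_{\min}(S)$. Transversality says that $S$ is a submersion, so its entries are part of a coordinate system.

Adding $c\rho$ to all singular values of $S$ shows that $B(u,\rho/2)$ contains a point with $\sigma\ge c\rho$. Since $\sigma$ is locally Lipschitz, a comparable bound holds on a ball of radius $\theta\rho$. Consequently, $\rho_\lambda\le C\lambda$. Also, $\rho_\lambda(u)>0$ implies $\sigma(u)\le C\lambda$.

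If $\sigma_{\min}(S)\le C\lambda$, then some row of $S$ lies within $C'\lambda$ of the span of the other $t-1$ rows. That span has codimension at least $K_*$. By Fubini's theorem, $\{\sigma\le C\lambda\}\cap B_R$ has measure $O(\lambda^{K_*})$. Hence $N_R(\lambda)\le C\lambda^{s+K_*/q}$.

Conversely, suppose the rank drops somewhere. Since $S$ is an open map, there is a point of rank exactly $m-1$. Near it, $\sigma\asymp|S|$ with $S\in\mathbb R^{K_*}$, so $\{\sigma\le\lambda/2\}$ has measure at least $c\lambda^{K_*}$. On this set, the Lipschitz bound gives $\rho_\lambda\ge c\lambda$. Thus $\nu=s+K_*/q$.

For the Gaussian family, take independent standard normal latents. Let each environment change the means and variances of all active nodes. Then $(D_U)_{ik}=\mu_{ik}+\beta_{ik}u_i$, with arbitrary $\mu_{ik}$ and $\beta_{ik}<1$, and this family is rich.

Choose $\mu$ with its last $K_*$ columns zero and its left kernel spanned by $(1,\dots,1)$. Choose the last $K_*$ columns of $\beta$ linearly independent, which is possible when $K<2m$. Then $S(0)=0$, and the differential of $S$ at $0$ is $u\mapsto(\sum_iu_i\beta_{ik})_{k\ge m}$, which is onto. The zero of $S$ therefore persists under small changes of the parameters.

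**Atomic design.** In a topological order, $J=D_U^\top$ is triangular, with diagonal entries $x_i=\partial_ir_i$. Expanding its inverse gives
$$(\operatorname{adj}J)_{ik}=\sum_{P:\,k\to\cdots\to i}\pm\prod_{(l\to l')\in P}J_{l'l}\prod_{l\notin P}x_l ,\tag{8}$$
where the sum is over directed paths, including the one-node path when $i=k$. Wherever $\operatorname{adj}J\ne0$, we have $\sigma=|\det J|/\|\operatorname{adj}J\|$. It follows that, on bounded sets,
$$\sigma\ge c\min_P\prod_{l\in P}|x_l|.\tag{9}$$

For each $\mathcal T\subseteq[m]$, let $\mathbb L_{\mathcal T}\subseteq\mathbb L$ be the subspace on which $x_l=0$ for all $l\in\mathcal T$. For each polynomial (8) that is not identically zero on $\mathbb L_{\mathcal T}$, its zero set in $\mathbb L_{\mathcal T}$ is a finite union of submanifolds of smaller dimension. By (F4), $D_U$ is generically transversal to all these subspaces and submanifolds.

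*Upper bound.* At a point $u_0$, let $\mathcal T=\{l:x_l(u_0)=0\}$. The functions $(x_l)_{l\in\mathcal T}$ extend to a chart $y=(y_1,\dots,y_m)$ centered at $u_0$, with all $|y_l|\le1$. Each path meets $\mathcal T$ in at most $j$ nodes. So (9) gives $\sigma\ge c\,\Pi(|y_1|,\dots,|y_m|)$ near $u_0$, where $\Pi$ is the product of its $j$ smallest arguments.

Moving each coordinate away from zero shows that every small ball $B(u,\rho)$ contains a ball of radius $\theta\rho$ on which $|y_l|\ge c(|y_l(u)|+\rho)$ for all $l$. Blindness of $B(u,\rho)$ therefore implies
$$\Pi(|y_1(u)|+\rho,\dots,|y_m(u)|+\rho)\le C\lambda.$$
Thus $\rho_\lambda\le(C\lambda)^{1/j}$. For $0<t<(C\lambda)^{1/j}$, we also get
$$|\{\rho_\lambda>t\}\cap B_R|\le C'\Big|\Big\{y\in[0,\infty)^j:\prod_l(y_l+t)\le C\lambda\Big\}\Big|\le C''\lambda\Big(\log\frac{C\lambda}{t^j}\Big)^{j-1}.$$
The last step substitutes $y_l+t=t\zeta_l$ and uses $|\{\zeta\in[1,\infty)^j:\prod_l\zeta_l\le Y\}|\le Y(\log Y)^{j-1}$. For $q<\infty$, integrating against $sq\,t^{sq-1}dt$ gives $N_R(\lambda)\le C\lambda^{s/j+1/q}$. For $q=\infty$, use the bound on $\rho_\lambda$ directly.

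*Lower bound.* Choose a point and a path $P$, from $k$ to $i$, that attain $j$. Let $\mathcal T$ be the $j$ nodes of $P$ at which $x_l$ vanishes. Distinct paths give distinct monomials in (8), and the monomial of $P$ contains no $x_l$ with $l\in\mathcal T$. So $(\operatorname{adj}J)_{ik}$ is not identically zero on $\mathbb L_{\mathcal T}$.

By transversality, $\{u:D_U(u)\in\mathbb L_{\mathcal T}\}$ is a nonempty manifold of dimension $m-j$, and this entry vanishes only on a subset of smaller dimension. Pick a point of the manifold at which the entry is nonzero. Near it, $\sigma\le C\prod_{l\in\mathcal T}|x_l|$. The nearby set on which $|x_l|\le c\lambda^{1/j}$ for all $l\in\mathcal T$ has measure at least $c'\lambda$, and $\rho_\lambda\ge c'\lambda^{1/j}$ on it. Thus $\nu=s/j+1/q$.

Finally, in the stated linear Gaussian models, $u\mapsto(x_1,\dots,x_m)$ is a triangular affine map. Its diagonal entries are the changes in noise precision, up to sign, so they are nonzero. Hence all $x_i$ vanish at a common nondegenerate point, which persists under small tilts. So $j$ is the number of nodes on a longest directed path. ∎

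**Richness of tilts.** Put $t_i=\tanh z_i$. Tilt each interventional mechanism of node $i$ by the exponential of a linear combination of
$$t_i^e\quad\text{and}\quad t_i^et_l,\qquad e\in\{1,2\},\ l\in\mathrm{Pa}(i),$$
using separate parameters for each environment and node. Assume that the normalizing integrals can be differentiated under the integral sign, as they can for linear Gaussian mechanisms.

The derivative of the log mechanism in the direction of a feature is that feature minus its conditional mean. Fix a point $z^0$. The feature $t_i$ gives a gradient with nonzero $i$th component. The feature $(t_l-t_l^0)t_i^e$ gives a gradient at $z^0$ along coordinate $l$, equal to a nonzero multiple of
$$(t_i^0)^e-\mathbb E[t_i^e\mid z^0_{\mathrm{Pa}(i)}].$$
This cannot vanish for both values of $e$, since the conditional variance of $t_i$ is positive. The gradients therefore span all coordinates in $\mathrm{Pa}^+(i)$, so the family is rich. For hard atomic interventions, the same argument applies with the observational mechanisms tilted instead.
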